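# Convergence, Rates and Global Optimality of Quadratic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization (QMF) fits a quadratic surface to data by alternating regression and projection. The convergence theorem of Zhai, Chen and Sun shows that a subsequential limit is a KKT point, under rank, boundedness and growth assumptions on the iterates. This paper removes the boundedness and growth assumptions, and proves convergence of the whole sequence of fitted points for almost all data under a weak rank condition. For curves, we remove the rank condition too: for almost all data the fitted points converge, and the loss converges either linearly or at the exact rate $1/t$. The slow case, in which the coefficients diverge, has positive measure. Finally, on manifold patches of radius $h$, and under assumptions on the data alone, the algorithm converges from its PCA start to the global minimizer. The loss gap contracts by a factor $1-ch^2$ per iteration, and order $h^{-2}$ iterations can be necessary.

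## 1 Introduction

Low-rank matrix factorization describes a dataset by a flat subspace. For data near a curved $d$-dimensional manifold, Zhai, Chen and Sun [1] replace the subspace by the image of a quadratic map. Let $X=[x_1,\dots,x_m]\in\mathbb R^{D\times m}$ with $D>d$ and $m\ge r=(d+1)(d+2)/2$. Let $\xi(\tau)\in\mathbb R^r$ list the monomials of degree at most two in $\tau\in\mathbb R^d$. For $\Phi=[\tau_1,\dots,\tau_m]$, put $T(\Phi)=[\xi(\tau_1),\dots,\xi(\tau_m)]$. QMF solves
$$
\min_{R\in\mathbb R^{D\times r},\ \Phi\in\mathcal G}\ \ell(R,\Phi)=\|X-RT(\Phi)\|^2,\qquad
\mathcal G=\{\Phi:\Phi\Phi^T=I_d,\ \Phi\mathbf 1=0\}. \tag{1}
$$

The algorithm of [1] computes $R_t$ by regression, $\widetilde\Phi_t$ by projection, and $\Phi_t$ by normalization. Its convergence theorem [1, Theorem 3] considers a subsequence with $\Phi_{t_j}\to\Phi^*$, $\Phi_{t_j-1}\to\Phi^{**}$ and $\widetilde\Phi_{t_j}\to\widetilde\Phi^{**}$. It assumes that $T(\Phi^*)$ and $T(\Phi^{**})$ have rank $r$, and that $R^{**}=\lim R_{t_j}$ satisfies
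$$
\ell(R^{**},\Phi^{**})-\ell(R^{**},\widetilde\Phi^{**})\ge\gamma\|\Phi^{**}-\widetilde\Phi^{**}\|^2\quad\text{for some }\gamma>0. \tag{2}
$$
It concludes that the three limits agree and give a KKT point. It does not say whether the sequence converges, how fast, or whether the limit solves (1). Its assumptions also concern limits that are unknown in advance.

We strengthen this theorem in four ways.

1. A single full-rank limit point gives a KKT point, without (2) or any bound on $\widetilde\Phi_t$ (Theorem 2).
2. For almost every $X$, the fitted points converge even if the rank drops by one in the limit. One regular limit point forces linear convergence of all iterates (Theorem 5).
3. For $d=1$ and almost every $X$, we determine the asymptotic behavior with no assumption on the iterates (Theorem 6). In particular, the rank assumption of [1] fails on a set of positive measure for every $m\ge5$.
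4. On small manifold patches of any dimension, we prove convergence to the global minimizer, with a tight dependence on the patch radius (Theorem 11). The conditions involve only the data, and the curvature conditions are generic when $D\ge2d$.

### 1.1 Related Work and Paper Organization

The closest result is [1, Theorem 3]. Later papers [2], [3] analyze alternating methods for a different, subspace-constrained model. Alternating regression and projection also underlies principal curves [4], and Meng and Perez [5] prove convergence of a penalized version under initialization and regularity conditions. In geometric design, the iteration is known as a slowly converging variant of gradient descent [6]. Aamari and Levrard [7] give statistical guarantees for exact minimizers of local polynomial fitting problems.

Several of our tools are borrowed. The summation in Theorem 2(b) is the standard Łojasiewicz argument [8], [9]. Applying Sard's theorem to a normal bundle is classical [10, §6], as is the observation that each normal ray has at most one cut point. Generic data have been used to prove convergence of tensor algorithms [11] and linear convergence over smooth varieties [12]. Degeneration of conics to parallel lines appears in [13], and diverging factors are familiar from tensor approximation [14]. The new work here concerns the iterates when coefficients are unbounded, the exact rates in that regime, and the global guarantee.

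Section 2 sets up the algorithm and Section 3 proves the general convergence results. Section 4 treats curves, Section 5 treats manifold patches, and Section 6 lists what remains open. The Appendix proves the lemmas and Proposition 9.

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\dagger$ denotes the pseudoinverse. In estimates, $c$ and $C$ are positive constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\rho_j$ for the least squared error of fitting $X$ by a $j$-dimensional affine subspace.

A matrix $\Phi$ is *$k$-determining* if no nonzero polynomial of degree at most $k$ vanishes at all its columns. Thus $T(\Phi)$ has rank $r$ exactly when $\Phi$ is 2-determining.

We use the following standard facts about semialgebraic sets [15]. They admit quantifier elimination. Semialgebraic maps do not increase dimension, and the dimension of a family is at most that of its base plus the largest fiber dimension. A semialgebraic set is null exactly when it has empty interior. A semialgebraic family of nonempty sets over an open base has a selection that is $C^1$ on a nonempty open subset.

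## 2 Quadratic Matrix Factorization

Let $H=I-\mathbf 1\mathbf 1^T/m$ and $\mathcal W(\Phi)=(\Phi H\Phi^T)^{-1/2}\Phi H$. Algorithm 1 of [1] iterates
$$
R_t=XT(\Phi_{t-1})^\dagger,\qquad \widetilde\Phi_t\in\operatorname*{argmin}_{\Phi\in\mathbb R^{d\times m}}\ell(R_t,\Phi),\qquad \Phi_t=\mathcal W(\widetilde\Phi_t).
$$
Its *PCA start* $\Phi_0$ has the top $d$ right singular vectors of $XH$ as rows. As in [1, Theorem 3], projections are exact.

A *run* is an infinite sequence of this form, with ties broken arbitrarily. It *converges* if $(R_t,\widetilde\Phi_t,\Phi_t)\to(R^*,\Phi^*,\Phi^*)$, and does so *linearly* if the error is $O(\beta^t)$ for some $\beta<1$. Section 3 allows any run with $\Phi_0\in\mathcal G$. Sections 4 and 5 use the PCA start and also prove that every step is defined.

A pair $p=(R,\Phi)$ has a quadratic map $f=R\xi$, with quadratic part $\mathcal B(\tau,\tau)$, and a fitted matrix $Y(p)=RT(\Phi)$. For an invertible affine map $\alpha$, the *substitution* $(f,\tau_i)\mapsto(f\circ\alpha^{-1},\alpha(\tau_i))$ preserves $Y(p)$.

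Let $(\widehat R_t,\Phi_t)$ be obtained from $(R_t,\widetilde\Phi_t)$ by substitution, so that $\Phi_t$ minimizes $\ell(\widehat R_t,\cdot)$. Put
$$
\widetilde Y_t=\widehat R_tT(\Phi_t),\qquad Y_t=R_{t+1}T(\Phi_t),\qquad \ell_t=\|X-Y_t\|^2 .
$$
Regression projects the rows of $X$ onto the row space of $T(\Phi_t)$. Therefore
$$
\ell_{t-1}\ge\|X-\widetilde Y_t\|^2=\ell_t+\|\widetilde Y_t-Y_t\|^2. \tag{3}
$$
Hence $\ell_t$ decreases to a limit $\ell_\infty$, both fitted sequences are bounded, and $\widetilde Y_t-Y_t\to0$.

To remove substitutions, we hold $d+1$ affinely independent columns of $\Phi$ fixed. We call the resulting affine space of pairs a *slice*. A pair in a slice is:

- *blockwise optimal* if each of $R$ and $\Phi$ minimizes the unconstrained loss given the other. Such a pair is stationary, hence a KKT point;
- *stable* if $\mathcal B(v,v)\ne0$ for all $v\ne0$, and $\Phi$ is the unique minimizer of $\ell(R,\cdot)$, with positive definite Hessian;
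- *regular* if $dY$ is injective on the slice at this pair;
- *nondegenerate* if it is stationary and the Hessian of $\ell$ on the slice is nonsingular.

These properties are invariant under substitution and independent of the slice. Regularity means that only infinitesimal substitutions preserve the fitted points to first order.

**Lemma 1.** *Let $f(\tau)=(\tau,\mathcal B^\circ(\tau,\tau))$, where $\mathcal B^\circ$ is symmetric bilinear and $\mathcal B^\circ(u,\cdot)$ is injective for some $u$. If $\Phi$ is 2-determining, the kernel of $dY$ on a slice has dimension at most $d^2(d+1)/2$. If $\Phi$ is 3-determining, the pair is regular.*

## 3 Convergence Properties

We begin with a result for arbitrary data. For a limit point $\Phi^*$ of $(\Phi_t)$, write $R^*=XT(\Phi^*)^\dagger$.

**Theorem 2.** *Let $\Phi^*$ be a limit point of a run with $\operatorname{rank}T(\Phi^*)=r$.*

*(a) The pair $(R^*,\Phi^*)$ is blockwise optimal.*

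*(b) If it is stable, the run converges to it. If it is also nondegenerate, the convergence is linear.*

**Proof.** (a) Let $\Phi_{t_j}\to\Phi^*$. The pseudoinverse is continuous at full-rank matrices, so (3) gives $\widehat R_{t_j}=\widetilde Y_{t_j}T(\Phi_{t_j})^\dagger\to R^*$. Pass to the limit in $\ell(\widehat R_{t_j},\Phi_{t_j})\le\ell(\widehat R_{t_j},\Phi)$. Optimality of $R^*$ holds by definition.

(b) The function $G(\Phi)=\min_R\ell(R,\Phi)$ is analytic near $\Phi^*$, and $\nabla G(\Phi_t)=\nabla_\Phi\ell(R_{t+1},\Phi_t)$ there.

By stability, $\ell(R,\cdot)$ is coercive uniformly for $R$ near $R^*$, so all its minimizers tend to $\Phi^*$ as $R\to R^*$. Thus, when $\Phi_t$ is close to $\Phi^*$, both $\Phi_t$ and $\widetilde\Phi_{t+1}$ lie in a ball where $\ell(R_{t+1},\cdot)$ is uniformly strongly convex and $\mathcal W$ is Lipschitz. With $s_t=\|\widetilde\Phi_{t+1}-\Phi_t\|$, we obtain
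$$
\ell_t-\ell_{t+1}\ge cs_t^2,\qquad \|\nabla G(\Phi_t)\|\le Cs_t,\qquad \|\Phi_{t+1}-\Phi_t\|\le Cs_t. \tag{4}
$$

The Łojasiewicz inequality for analytic functions [8] gives $\theta\in[1/2,1)$ such that $|G-G(\Phi^*)|^\theta\le C\|\nabla G\|$ near $\Phi^*$. Put $\Delta_t=\ell_t-\ell_\infty$. If $\Delta_t=0$, then $s_t=0$. Otherwise, concavity and (4) give
$$
\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\Delta_t^{-\theta}(\Delta_t-\Delta_{t+1})\ge cs_t .
$$
Hence the iterates travel at most $C\Delta_t^{1-\theta}$ from time $t$ until they leave the neighborhood. Starting at a large $t_j$, they never leave, and the run converges.

In the nondegenerate case, the Hessian of $G$ on a slice is a Schur complement of the Hessian of $\ell$, so it is nonsingular. Since $G$ is invariant under substitution, we may take $\theta=1/2$. Then (4) gives $\Delta_{t+1}\le(1-c)\Delta_t$, and the length bound gives linear convergence. ∎

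The next two lemmas exclude the obstructions to convergence for almost all data. Put $m_d=\binom{d+3}{3}+d^2(d+1)/2$.

**Lemma 3.** *The following hold for almost every $X$.*

*(i) Every regular, blockwise optimal pair is stable and nondegenerate.*

*(ii) If $m\ge m_d$, every stationary pair whose fitted points have affine span of dimension $r-1$ is regular.*

**Lemma 4.** *Fix finitely many semialgebraic sets $V_j\subset\mathbb R^{r+1}$. Call $Y$ terminal if, for some $j$, it can be written as $Y=MT$, where the columns of $T$ lie in $V_j$, $(X-Y)T^T=0$, and each $y_i$ is a nearest point of $MV_j$ to $x_i$. For almost every $X$, distinct terminal matrices have distinct distances to $X$.*

**Theorem 5.** *For almost every $X$, every run has the following properties.*

*(a) If $\operatorname{rank}T(\Phi^*)\ge r-1$ at all limit points, then $Y_t$ and $\widetilde Y_t$ converge to a common limit.*

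*(b) If $(R^*,\Phi^*)$ is regular for one limit point, the run converges linearly.*

*(c) Suppose $m\ge m_d$, and either $D\ge m-1$ or $\ell_t<\rho_{r-2}$ for some $t$. If one limit point has $\operatorname{rank}T(\Phi^*)=r$, the run converges linearly.*

**Proof.** (a) Real quadrics $Z\subset\mathbb R^d$ have finitely many affine normal forms. Apply Lemma 4 to $\xi(\mathbb R^d)\times\{0\}$ and the sets $\xi(Z)\times\mathbb R$ for these normal forms. Every limit point $Y^*$ of $(Y_t)$ has loss $\ell_\infty$, so it suffices to show that $Y^*$ is terminal.

We pass to subsequences freely, so that $\widetilde Y_t\to Y^*$ and $\Phi_t\to\Phi^*$. The normal equations give $(X-Y^*)T(\Phi^*)^T=0$.

Let $\pi_t$ be a unit left singular vector of $T(\Phi_t)$ for its smallest singular value, and put $q_t=\pi_t^T\xi$. Decompose
$$
\widehat R_t\xi=g_t+\beta_tq_t,\qquad g_t=\widehat R_t(I-\pi_t\pi_t^T)\xi,\qquad \beta_t=\widehat R_t\pi_t .
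$$
The two terms contribute orthogonally to the bounded matrix $\widetilde Y_t$, and the other $r-1$ singular values are bounded below. Thus $g_t$ and $z_t=\|\beta_t\|T(\Phi_t)^T\pi_t$ are bounded.

If $\beta_t$ is bounded, then $\widehat R_t$ converges along a subsequence. Passing to the limit in the optimality of $\Phi_t$ shows that $Y^*$ is terminal.

Otherwise, assume $\|\beta_t\|\to\infty$ and $(g_t,q_t,z_t,\beta_t/\|\beta_t\|)\to(g,q,z,b)$. Then $q\ne0$ and
$$
q(\tau_i^*)=0,\qquad y_i^*=g(\tau_i^*)+z_ib,\qquad (X-Y^*)z=0.
$$
The last identity holds because $z_t$ lies in the row space of $T(\Phi_t)$.

The polynomial $q$ changes sign near each of its zeros. Otherwise that zero would be a local, hence global, extremum of $q$. The zero set would then be a proper affine subspace containing every $\tau_i^*$, contradicting $\Phi^*\in\mathcal G$.

Now fix a zero $\tau$ of $q$ and $\zeta\in\mathbb R$. The intermediate value theorem gives $\tau'_t\to\tau$ with $q_t(\tau'_t)=\zeta/\|\beta_t\|$. Then $\widehat R_t\xi(\tau'_t)\to g(\tau)+\zeta b$. Optimality of $\Phi_t$ shows that $y_i^*$ is a nearest point of $g(\{q=0\})+\mathbb Rb$ to $x_i$. After substituting $\{q=0\}$ into normal form, we see that $Y^*$ is terminal.

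(b) Regularity implies $\operatorname{rank}T(\Phi^*)=r$. Apply Theorem 2(a), Lemma 3(i) and Theorem 2(b).

(c) The columns of $Y^*=R^*T(\Phi^*)$ have affine span of dimension $r-1$. This is immediate if $\ell_\infty<\rho_{r-2}$. If $D\ge m-1$, then $\mathbf 1$ and the rows of $X$ span $\mathbb R^m$ for almost every $X$, so their projections span the row space of $T(\Phi^*)$. Now apply Theorem 2(a), Lemma 3(ii) and part (b). ∎

Under (b) or (c), all assumptions of [1, Theorem 3], including (2), become conclusions valid for every subsequence. Part (a) permits unbounded $R_t$, and the next section shows that this occurs.

## 4 Quadratic Curve Fitting

In this section $d=1$. We regard $\Phi$ as a vector, and products of vectors are entrywise.

**Theorem 6.** *Let $D\ge2$ and $m\ge5$. For almost every $X$, the algorithm from the PCA start is well defined, $\Phi_t\to\Phi^*$, and $Y_t\to Y^*$. Exactly one of the following holds.*

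| Entries of $\Phi^*$ | $\ell_t-\ell_\infty$ | $\lVert\Phi_t-\Phi^*\rVert$ | $R_t$ |
|---|---|---|---|
| (I) at least three values | $O(\beta^t)$, $\beta<1$ | $O(\beta^t)$ | converges linearly |
| (II) two values, both repeated | $\asymp t^{-1}$ | $\asymp t^{-1}$ | $\lVert R_t\rVert\asymp t$ |
| (III) two values, one taken once | $\asymp t^{-1}$ | $\asymp t^{-1/2}$ | $\lVert R_t\rVert\asymp t^{1/2}$ |

*In cases (II) and (III), the columns of $Y^*$ lie on two parallel lines. Each case occurs for almost every $X$ in some nonempty open set.*

The proof uses coordinates in which the iteration extends analytically to the rank-deficient limits.

Fix a nonconstant $\sigma\in\{\pm1\}^m$. Let $H_\sigma=\{\mathbf 1,\sigma\}^\perp$, with unit sphere $\mathbb S_\sigma$. Every $\Phi\in\mathcal G$ near $\mathcal W(\sigma)$, other than $\mathcal W(\sigma)$ itself, is uniquely $\mathcal W(\sigma+\epsilon w)$ with $\epsilon>0$ and $w\in\mathbb S_\sigma$.

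At the latent vector $\sigma+\epsilon v$, the map $f(\tau)=c+a\tau+b(\tau^2-1)/(2\epsilon)$ has loss
$$
\big\|X-c\mathbf 1^T-a(\sigma+\epsilon v)^T-b(\sigma v+\epsilon v^2/2)^T\big\|^2. \tag{5}
$$
Let $\Gamma(v,\epsilon)$ be the minimum of (5) over $c,a,b\in\mathbb R^D$. It is analytic near $\mathbb S_\sigma\times\{0\}$, because $\mathbf 1,\sigma,\sigma w$ are linearly independent.

Write $X=c_\sigma\mathbf 1^T+a_\sigma\sigma^T+X_\sigma$, where the rows of $X_\sigma$ lie in $H_\sigma$. At $(w,0)$, put $z=\sigma w\in\mathbb S_\sigma$. The optimal coefficients are $c_\sigma$, $a_\sigma$ and $b=X_\sigma z$, and
$$
\Gamma(w,0)=\|X_\sigma\|^2-\|X_\sigma z\|^2. \tag{6}
$$
The associated lines are $L_\pm=c_\sigma\pm a_\sigma+\mathbb Rb$. We call $(\sigma,w)$ *separating* if $b\ne0$ and every $x_i$ is strictly closer to $L_{\sigma_i}$ than to $L_{-\sigma_i}$.

**Lemma 7.** *Let $(\sigma,w^\circ)$ be separating. Near $(w^\circ,0)$, an iteration keeps $\sigma$ and sends $(w,\epsilon)$ to $(w^+,\lambda\epsilon)$. Both $w^+$ and $\lambda>0$ extend analytically in $(w,\epsilon,X)$ to $\epsilon=0$, where $\lambda\sigma w^+=X_\sigma^Tb/\|b\|^2$.*

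*If $\sigma w^\circ$ is a right singular vector of $X_\sigma$, then $(w^\circ,0)$ is a fixed point. Near it, $N=\|\nabla_v\Gamma(w,\epsilon)\|$ satisfies*
$$
\Gamma(w,\epsilon)-\Gamma(w^+,\lambda\epsilon)\asymp N^2,\qquad |\lambda-1|\le CN,\qquad N\asymp\|\nabla_{\mathbb S}\Gamma\|+|\epsilon\,\partial_\epsilon\Gamma|, \tag{7}
$$
*where $\nabla_{\mathbb S}$ is the gradient along the sphere.*

If both signs are repeated in $\sigma$, put $k=1$ and $\nu=-2\sigma z$. Otherwise, after changing the sign of $\Phi$ if necessary, exactly one entry is $-1$. In that case put $k=2$ and $\nu=z^2$.

**Lemma 8.** *Let $z$ be a unit right singular vector of $X_\sigma$ with a simple nonzero singular value. For small $\epsilon$, the restriction of $\Gamma(\cdot,\epsilon)$ to $\mathbb S_\sigma$ has a unique critical point $w(\epsilon)$ near $\sigma z$, with nonsingular Hessian. Its value is analytic in $(\epsilon,X)$ and satisfies*
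$$
g(\epsilon)=g(0)+\kappa\epsilon^k+O(\epsilon^{k+1}),\qquad \kappa=a_\sigma^T(X_\sigma-bz^T)\nu .
$$
*For almost every $X$, we have $\ell_0<\rho_1$ and the nonzero singular values of every $X_\sigma$ are simple. Moreover, for every such $\sigma$ and $z$, we have $\kappa\ne0$, and no $x_i$ is equidistant from $L_+$ and $L_-$.*

**Proposition 9.** *For each $k\in\{1,2\}$, there are a sign vector $\sigma$ of that type and a nonempty open set of data on which the run from the PCA start satisfies $\Phi_t\to\pm\mathcal W(\sigma)$.*

**Proof of Theorem 6.** Exclude the null sets of Theorem 5 and Lemma 8. Since $\ell_t\le\ell_0<\rho_1$, the fitted points are never collinear, even in the limit. Each fitted curve is therefore a parabola, so projections exist. Each latent vector has at least three values, so normalization is defined.

If some limit point has at least three values, Theorem 5(c) gives case (I), because $m_1=5$ and $r-2=1$. Otherwise, $\Phi_t$ eventually has coordinates $(\sigma_t,w_t,\epsilon_t)$ with $\epsilon_t\to0$.

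*Convergence.* Let $(\sigma,w,0)$ be a limit point of these coordinates. Express $\widehat R_t$ by coefficients as in (5). By (3), they converge along the subsequence to $(c_\sigma,a_\sigma,b)$. Noncollinearity gives $b\ne0$.

Compare the optimal latent points with $\pm1+\epsilon_tv$, for fixed $v\in\mathbb R$. In the limit, $c_\sigma+\sigma_ia_\sigma+z_ib$ is a nearest point of $L_+\cup L_-$ to $x_i$. In particular, $X_\sigma^Tb=\|b\|^2z$, so $z$ is a right singular vector.

By Lemma 8, there are finitely many such limit points, and all are separating. By Lemma 7, the update is continuous near each one and fixes it. The sequence therefore cannot keep passing between their neighborhoods, so it converges. Formula (5) shows that $Y_t$ converges too, with limiting columns on $L_\pm$.

*Rates.* Put $\eta_t=\|w_t-w(\epsilon_t)\|$, $Q_t=\ell_t-g(\epsilon_t)$ and $\mu_t=\epsilon_t^{2k}$. At $(w_t,\epsilon_t)$, Lemma 8 and Taylor's theorem give
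$$
\|\nabla_{\mathbb S}\Gamma\|\asymp\eta_t,\qquad \partial_\epsilon\Gamma=g'(\epsilon_t)+O(\eta_t),\qquad |Q_t|\le C\eta_t^2 .
$$
Since $\kappa\ne0$, (7) yields
$$
N_t\asymp\eta_t+\epsilon_t^k,\qquad |g(\epsilon_{t+1})-g(\epsilon_t)|\le C\epsilon_t^kN_t,\qquad \mu_{t+1}/\mu_t\to1 .
$$
Thus $Q_t-Q_{t+1}\ge cN_t^2-C\epsilon_t^kN_t$. By Young's inequality, for large $t$,
$$
Q_t-Q_{t+1}\ge c_1N_t^2-C_1\mu_t\ge c_2|Q_t|-C_1\mu_t,\qquad 0<c_2<1. \tag{8}
$$

It follows that $\max(Q_{t+1},0)\le(1-c_2)\max(Q_t,0)+C_1\mu_t$, so $Q_t\le C\mu_t$.

For the opposite bound, suppose $Q_t\le-2C_1\mu_t/c_2$ at a large time. Then
$$
Q_{t+1}\le(1+c_2/2)Q_t\le-2C_1\mu_{t+1}/c_2 .
$$
Induction gives $Q_t\to-\infty$, which is impossible. Hence $|Q_t|\le C\mu_t$, and (8) gives $N_t\asymp\epsilon_t^k$.

Consequently, $\Delta_t=\ell_t-\ell_\infty=\kappa\epsilon_t^k(1+o(1))$. This forces $\kappa>0$, and (7) becomes $\Delta_t-\Delta_{t+1}\asymp\Delta_t^2$. Therefore $\Delta_{t+1}^{-1}-\Delta_t^{-1}\asymp1$, so $\Delta_t\asymp1/t$ and $\epsilon_t\asymp t^{-1/k}$. Finally, $\|\Phi_t-\Phi^*\|\asymp\epsilon_t$ and $\|R_{t+1}\|\asymp1/\epsilon_t$.

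Proposition 9 supplies open sets for (II) and (III). Theorem 11 below, whose proof does not use this section, supplies one for (I). ∎

In cases (II) and (III), no subsequence satisfies the assumptions of [1, Theorem 3], and its conclusion of a finite KKT limit fails. In case (II), the limiting fit is not even locally optimal: small negative $\epsilon$ gives parabolas with nearby fitted points and smaller loss.

## 5 Applications to Manifold Learning

In manifold learning, QMF is applied to small patches. In tangent and normal coordinates, a $C^2$ patch is the graph of a map $F(u)=\mathcal B^\circ(u,u)+o(\|u\|^2)$. A sample at scale $h$ has the form $x_i=(hu_i,F(hu_i))+\varepsilon_i$.

Let $U=[u_1,\dots,u_m]$ and $f^\circ(u)=(u,\mathcal B^\circ(u,u))$. Let $p^\circ$ be the corresponding pair, and $Y^\circ=Y(p^\circ)$. We consider all data that, up to a rigid motion, satisfy
$$
X=\operatorname{diag}(hI_d,\,h^2I_{D-d})\,\bar X,\qquad \|\bar X-Y^\circ\|\le\delta,\qquad 0<h\le\delta. \tag{9}
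$$
This covers the sample above when $h$ is small and the noise matrix has norm at most $\delta h^2/2$. We use two curvature conditions:

- **(A1)** $\mathcal B^\circ(v,v)\ne0$ for all $v\ne0$.
- **(A2)** $\mathcal B^\circ(u,\cdot)$ is injective for some $u$.

The key step is to show that every nearly exact fit is close to $p^\circ$ after a substitution, however large its coefficients are. Fix a slice through $p^\circ$.

**Lemma 10.** *There is an integer $K\ge4$, depending only on $d$, with the following property. Suppose (A1) holds and $U$ is $K$-determining. If $Y(p_n)\to Y^\circ$, then $p_n$ eventually has a representative in the slice, and these representatives converge to $p^\circ$.*

*One may take $K=4$ if the components of $\mathcal B^\circ$ span all quadratic forms, in particular if $d=1$.*

**Theorem 11.** *Suppose (A1) holds and $U$ is $K$-determining. There are $\delta,c>0$, depending only on $(\mathcal B^\circ,U)$, such that the following hold for the PCA start.*

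*(a) For all data satisfying (9), the algorithm is well defined and the run converges to a blockwise optimal pair.*

*(b) If (A2) also holds, problem (1) has a global minimizer, unique up to an orthogonal substitution. The run converges linearly to a global minimizer, and*
$$
\ell_t-\ell_{\min}\le(1-ch^2)^t(\ell_0-\ell_{\min})\qquad\text{for all }t\ge0 .
$$

*(c) Under (A2), there is an admissible $\bar X$ such that, for all sufficiently small $h$, the iterate $\Phi_t$ is at distance at least $c$ from every optimal $\Phi$ for all $t\le ch^{-2}$.*

**Proof.** Rescale so that $X=S\bar X$, where $S=\operatorname{diag}(I_d,hI_{D-d})$. Superscripts $(1)$ and $(2)$ denote the first $d$ and last $D-d$ rows. Constants depend only on $(\mathcal B^\circ,U)$, and $o(1)$ is uniform as $\delta\to0$.

*Initialization.* As $\delta\to0$, we have $X^{(1)}\to U$ and $X^{(2)}\to0$. Hence the row space of $T(\Phi_0)$ tends to that of $T(U)$, which contains the rows of $Y^\circ$. The residual $E=X-Y_0$ therefore has $\|E^{(2)}\|=o(h)$.

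Let $P$ project onto the top $d$ left singular vectors of $XH$. The rows of $PX$ are fitted exactly, so $PE=0$. Since $P$ tends to the projection onto the first $d$ coordinates, $\|E^{(1)}\|=o(1)\|E\|$. Thus $\ell_0=o(h^2)$.

*(a)* Every pair with loss at most $\ell_0$ satisfies $S^{-1}RT(\Phi)=Y^\circ+o(1)$. By Lemma 10, after a substitution,
$$
(S^{-1}R,\Phi)=p^\circ+o(1). \tag{10}
$$
In particular, $T(\Phi)$ has rank $r$. Write $S^{-1}R\xi=(\phi,\chi)$. The projection step minimizes
$$
\|\bar x_i^{(1)}-\phi(\tau)\|^2+h^2\|\bar x_i^{(2)}-\chi(\tau)\|^2. \tag{11}
$$
By (A1) and (10), $\|\chi\|$ is uniformly coercive. The minimum of (11) is $o(h^2)$, so minimizers exist and lie in a fixed ball. On this ball, $\phi$ is $C^2$-close to the identity, so (11) is strongly convex.

Thus all steps are defined. Every limit point has full rank by (10), is blockwise optimal by Theorem 2(a), and is stable by the preceding argument. Theorem 2(b) proves (a).

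*(b)* By Lemma 1, $Y$ is an immersion on the slice near $p^\circ$. The block $Y^{(1)}$ is a submersion there, since its unrestricted derivative in $\Phi$ at $p^\circ$ is the identity. We can therefore choose local coordinates $(Y^{(1)},\vartheta)$ on the slice, with $\vartheta(p^\circ)=0$, in which
$$
Y^{(2)}=\Psi(Y^{(1)},\vartheta),\qquad \partial_\vartheta\Psi\ \text{injective}.
$$
Use these coordinates for $(S^{-1}R,\Phi)$, and write $Y^{(1)}=\bar X^{(1)}+hv$. Then $\ell=h^2\Lambda$, where
$$
\Lambda(v,\vartheta)=\|v\|^2+\|\bar X^{(2)}-\Psi(\bar X^{(1)}+hv,\vartheta)\|^2 .
$$
This function is smooth in $(h,\bar X)$, including at $h=0$. At $(h,\bar X)=(0,Y^\circ)$, its Hessian at the origin is positive definite. So for small $\delta$ it is uniformly strongly convex on a fixed ball.

By (10), every pair with loss at most $\ell_0$ has $(v,\vartheta)=o(1)$. The minimizer on the ball is therefore interior, and is the unique global minimizer up to substitution. Substitutions between elements of $\mathcal G$ are orthogonal.

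At the pair $(\widehat R_t,\Phi_t)$, we have
$$
\nabla_\Phi\ell=0,\qquad \nabla_R\ell=2(\widetilde Y_t-Y_t)T(\Phi_t)^T .
$$
The same identities hold for its representative in the slice. The map from $(v,\vartheta)$ to that representative has bounded derivative, so $\|\nabla\Lambda\|\le Ch^{-2}\|\widetilde Y_t-Y_t\|$ there.

Put $\widetilde\ell_t=\|X-\widetilde Y_t\|^2$. Strong convexity and (3) give
$$
\widetilde\ell_t-\ell_{\min}\le Ch^2\|\nabla\Lambda\|^2\le Ch^{-2}(\widetilde\ell_t-\ell_t).
$$
Since $\widetilde\ell_t\le\ell_{t-1}$, this is the stated contraction. The limit is thus a global minimizer. It is nondegenerate, so Theorem 2(b) gives linear convergence of the iterates.

*(c)* Stationarity in (11) shows that $(X-\widetilde Y_t)^{(1)}=O(h^2)$ for $t\ge1$. Regression multiplies the residual on the right by a projection, so $(X-Y_t)^{(1)}=O(h^2)$ as well.

The map $\phi$ is uniformly bi-Lipschitz on the fixed ball. The substitutions from $\mathcal G$ to (10), and their inverses, are bounded. Therefore
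$$
\|\Phi_1-\Phi_0\|\le Ch,\qquad \|\Phi_{t+1}-\Phi_t\|\le Ch^2\quad(t\ge1). \tag{12}
$$

Obtain $\bar X$ from $Y^\circ$ by adding a small fixed nonzero multiple of the squared first row of $U$ to its first row. Then $\ell_{\min}=0$, and by (b) the optimal latent matrices have the row space of $UH$.

As $h\to0$, the row space of $\Phi_0$ tends to that of $\bar X^{(1)}H$. This is a different space, because $U$ is 2-determining. So the initial distance is bounded below, and (12) proves (c). ∎

Almost every $U$ is $K$-determining once $m\ge\binom{K+d}{d}$. Condition (A1) holds, for example, on spheres. When $D\ge2d$, both (A1) and (A2) hold for almost every $\mathcal B^\circ$. Indeed, a null direction imposes $D-d$ linear conditions and has only $d-1$ parameters, and a generic $(D-d)\times d$ matrix is injective.

## 6 Concluding Remarks

We have extended the subsequential KKT theorem for QMF to convergence of the whole sequence, exact rates for curves, and global optimality on manifold patches. The last two results need no assumptions on the iterates.

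Three questions remain. First, for $d\ge2$ and data outside Section 5, we do not prove convergence when $T(\Phi_t)$ loses rank two or more in the limit. Second, the degree $K$ and the constants of Theorem 11 are not explicit in general. Third, our analysis does not cover inexact projections or the regularized algorithm of [1].

## Appendix

### A. Proof of Lemma 1

A vector in the unrestricted kernel of $dY$ consists of a quadratic map $g=(g_1,g_2)$ and vectors $v_i$ with $g(\tau_i)+Df(\tau_i)v_i=0$. Equivalently,
$$
v_i=-g_1(\tau_i),\qquad g_2(\tau_i)=2\mathcal B^\circ(\tau_i,g_1(\tau_i)).
$$
If $\Phi$ is 2-determining, then $g_1$ determines this vector, so the kernel has dimension at most $dr$. Substitutions account for $d(d+1)$ dimensions, leaving at most $d^2(d+1)/2$.

If $\Phi$ is 3-determining, the second equation holds identically. The quadratic part $q$ of $g_1$ then satisfies $\mathcal B^\circ(\tau,q(\tau))=0$. Since $\mathcal B^\circ(\tau,\cdot)$ is injective on a dense set, $q=0$. Thus $g_1$ is affine, and the vector is an infinitesimal substitution. ∎

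### B. Proof of Lemma 3

Finitely many slices represent all pairs with affinely spanning $\Phi$. Fix one, of dimension $n$, and let $J_p$ be the derivative of $Y$ on it.

(i) The set $\mathcal N=\{(p,E):p\text{ regular},\ J_p^TE=0\}$ is a vector bundle of total dimension $Dm$. The map $\pi(p,E)=Y(p)+E$ parametrizes the data for which $p$ is stationary.

The Hessian of $\ell$ sends $\dot p$ to $2J_p^TJ_p\dot p-2(dJ_p[\dot p])^TE$. If this vanishes for some $\dot p\ne0$, then $(\dot p,-J_p\dot p)$ is tangent to $\mathcal N$ and lies in $\ker d\pi$. Sard's theorem therefore gives nondegeneracy for almost every $X$.

For stability, it suffices to show that the blockwise optimal but unstable points form a null subset of $\mathcal N$, since $\pi$ preserves null sets. For almost every $p$:

- each $Df(\tau_i)$ is injective;
- $\mathcal B(v,v)\ne0$ for all $v\ne0$;
- $f(\tau)\ne f(\tau_i)$ whenever $\tau\ne\tau_i$.

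For the last two properties, a violation imposes $D$ independent linear conditions on $R$ and has at most $d<D$ parameters.

Fix such a $p$. Suppose $\Phi$ is optimal for the data $Y(p)+sE$, where $s>0$. For $0\le s'<s$,
$$
\|y_i+s'e_i-f(\tau)\|^2-\|s'e_i\|^2\ge(1-s'/s)\|y_i-f(\tau)\|^2,
$$
because the left side is affine in $s'$ and nonnegative at $s$. Hence $p$ is stable for the data $Y(p)+s'E$. Each ray in the fiber thus has at most one optimal but unstable point. The exceptional set is semialgebraic, so Fubini's theorem shows that it is null.

(ii) For the pairs in question, $T(\Phi)$ has rank $r$ and the $r-1$ nonconstant coefficients of $f$ are linearly independent. After an affine change of $\mathbb R^D$, the map $f$ lists the linear and quadratic monomials, followed by zeros. Lemma 1 therefore applies.

A nonregular pair must then have all $\tau_i$ on a hypersurface of degree at most three. Such configurations have dimension at most $\binom{d+3}{3}-1+m(d-1)$. Their codimension is at least $m-\binom{d+3}{3}+1$, and by affine invariance the same bound holds in the slice.

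For each such pair, the residual lies in $\ker J_p^T$, which has dimension at most $Dm-n+d^2(d+1)/2$. The corresponding data have dimension at most $Dm-m+m_d-1<Dm$. ∎

### C. Proof of Lemma 4

The exceptional set is semialgebraic. Suppose it is not null. Then, on some open set, there are $C^1$ choices of terminal factorizations $Y=MT$ and $Y'=M'T'$, each with a fixed $V_j$, such that $Y\ne Y'$ and $\|X-Y\|=\|X-Y'\|$.

Put $E=X-Y$. The normal equations give $\langle E,dM\,T\rangle=0$. The function $X'\mapsto\|X-M(X)T(X')\|^2$ is minimized at $X'=X$, so $\langle E,M\,dT\rangle=0$.

Hence the gradient of $\|X-Y(X)\|^2$ is $2(X-Y)$. The same function also has gradient $2(X-Y')$. This gives $Y=Y'$, a contradiction. ∎

### D. Proof of Lemma 7

The regression coefficients in (5) are analytic in $(w,\epsilon,X)$, and $\|b\|$ is bounded below. Comparison with $\tau=1$ shows that an optimal latent point has $\|f(\tau)\|\le C$. Hence $|\tau^2-1|\le C\epsilon(1+|\tau|)$, so $\tau=\pm1+\epsilon v_i$ with $|v_i|\le C$.

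At $\epsilon=0$, these two branches parametrize $L_\pm$. Separation therefore forces the sign $\sigma_i$. For small $\epsilon$, (5) is uniformly strongly convex in $v$ on bounded sets. By the implicit function theorem, its minimizer $v$ is analytic. At $\epsilon=0$,
$$
\sigma v=X_\sigma^Tb/\|b\|^2,\qquad v\in H_\sigma,\qquad \langle v,w\rangle=1 .
$$
Write $v=\alpha\mathbf 1+\beta\sigma+v^\perp$ with $v^\perp\in H_\sigma$. Normalization gives
$$
w^+=\frac{v^\perp}{\|v^\perp\|},\qquad \lambda=\frac{\|v^\perp\|}{1+\epsilon\beta},\qquad \Gamma(v,\epsilon)=\Gamma(w^+,\lambda\epsilon). \tag{13}
$$
This proves the first part. If $\sigma w^\circ$ is a right singular vector, then $v=w^\circ$ at $(w^\circ,0)$, so this point is fixed.

Near that point, the $v$-gradient of (5) at $w$ equals $\nabla_v\Gamma(w,\epsilon)$. Strong convexity gives $\|v-w\|\asymp N$ and $\Gamma(w,\epsilon)-\Gamma(v,\epsilon)\ge cN^2$. Taylor's theorem bounds the same difference above by $N\|v-w\|+C\|v-w\|^2\le CN^2$. Also, $\lambda=1$ when $v=w$, so $|\lambda-1|\le CN$.

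Finally, (13) holds for arbitrary $v$ near $w$. It shows that the derivatives of $\Gamma$ in the directions $w$, $\mathbf 1$ and $\sigma$ are $\epsilon\partial_\epsilon\Gamma$, $0$ and $-\epsilon^2\partial_\epsilon\Gamma$. The directions orthogonal to these are tangent to $\mathbb S_\sigma$. This proves (7). ∎

### E. Proof of Lemma 8

By (6), a simple singular value gives a critical point on the sphere with nonsingular Hessian. The analytic implicit function theorem gives $w(\epsilon)$ and $g$. Put $E=X_\sigma-bz^T$, so that $b^TE=0$.

For $k=1$, differentiating (5) at $w=\sigma z$ gives
$$
g'(0)=-2\big\langle E,\ a_\sigma w^T+b(w^2)^T/2\big\rangle=-2a_\sigma^TE(\sigma z).
$$

For $k=2$, we have $\sigma w=w$ on $H_\sigma$. Put $\zeta=w+\epsilon w^2/2$. The regressors in (5) span the same space as $\mathbf 1$, $\sigma-\epsilon^2w^2/2$ and $\zeta$. Let $\hat\zeta$ be the normalized projection of $\zeta$ onto $H_\sigma$. Then
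$$
\Gamma(w,\epsilon)=\Gamma(\hat\zeta,0)+\epsilon^2\Theta(w,\epsilon)
$$
with $\Theta$ analytic. Differentiating in the second regressor gives $\Theta(z,0)=a_\sigma^TEz^2$. In the local coordinate $\hat\zeta$, the critical point is $z+O(\epsilon^2)$. The expansion of $g$ follows.

For the generic statements, take $X$ standard Gaussian and fix $\sigma$. Then $a_\sigma$ has a density and is independent of $X_\sigma$. Almost surely, $X_\sigma$ has rank at least two and simple nonzero singular values. Up to signs, any two of its right singular vectors $z,z'$ form a uniformly distributed orthonormal pair in $H_\sigma$.

Almost surely, $\nu\notin\operatorname{span}(\mathbf 1,\sigma,z)$. For $k=1$, this holds when $z$ is nonzero on both sign groups. For $k=2$, it holds when $z$ takes three values on the larger group. Hence $\langle z',\nu\rangle\ne0$ almost surely, which gives $E\nu\ne0$. Independence of $a_\sigma$ then gives $\kappa\ne0$ almost surely.

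Let $P$ project onto $b^\perp$. The squared distances from $x_i$ to the two lines are $\|e_i\|^2$ and $\|e_i+2\sigma_iPa_\sigma\|^2$. Their difference is a nonzero polynomial in $a_\sigma$, so ties have probability zero.

Finally, apply the singular vector argument to $XH$ and $z=\Phi_0$. Almost surely, the PCA residual does not annihilate $z^2$. Adding this regressor strictly lowers the loss, so $\ell_0<\rho_1$. ∎

### F. Proof of Proposition 9

Choose $\sigma$ of type $k$ with at least three positive entries. Choose $z\in\mathbb S_\sigma$ taking three distinct values on the positive group, with $\langle z,\sigma z\rangle>0$ and $\nu\notin\operatorname{span}(\mathbf 1,\sigma,z)$. Let $\nu_\perp\neq0$ be the component of $\nu$ orthogonal to that span.

Take $a\perp b$ with $0<\|b\|<\|a\|\|H\sigma\|$. For a constant $A>0$, set
$$
X^\delta=(a+A\delta b)\sigma^T+bz^T+\delta a\nu_\perp^T,\qquad w^*=\sigma z .
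$$

*The first iterate.* The top eigenvalue of the centered Gram matrix of $X^0$ is simple. First-order perturbation shows that the PCA start for $X^\delta$ is proportional to
$$
H\sigma+\delta(A\alpha z+\nu_\perp)+O(\delta^2),\qquad
\alpha=\frac{\|H\sigma\|^2\|b\|^2}{\|a\|^2\|H\sigma\|^2-\|b\|^2}>0 .
$$
By symmetry we may take the positive sign. As $\delta\downarrow0$, its coordinates tend to $(w^\circ,0)$, where $w^\circ$ is the unit vector along $A\alpha z+\nu_\perp$.

Fix $A$ so large that $\langle z,\sigma w^\circ\rangle>0$. Then $(\sigma,w^\circ)$ is separating for $X^0$, and Lemma 7 sends $(w^\circ,0)$ to $(w^*,0)$. Hence $(w_1,\epsilon_1)\to(w^*,0)$ as $\delta\downarrow0$.

*No nearby stationary point.* By Lemma 8, for data near $X^0$ we have $g'(\epsilon)=\epsilon^{k-1}\omega(X,\epsilon)$ with $\omega$ analytic, and
$$
\omega(X^\delta,0)=k\delta\|a\|^2\|\nu_\perp\|^2 .
$$
For $X^0$, the analytic function $g$ is nonnegative and vanishes at zero. Thus $\omega(X^0,\epsilon)\ge0$ for small $\epsilon\ge0$. Also, $\partial_\delta\omega(X^\delta,\epsilon)>0$ near $(0,0)$. So there is $\bar\epsilon>0$ such that $\omega(X^\delta,\cdot)>0$ on $[0,\bar\epsilon]$ for all small $\delta>0$.

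*Trapping.* For $X^0$, the point $(w^*,0)$ is an isolated zero of $\Gamma$ on $\mathbb S_\sigma\times[0,\bar\epsilon]$. At $\epsilon=0$, this follows from (6). For $\epsilon>0$, a zero would put the noncollinear data on a parabola, although three distinct data points are collinear.

Choose a compact neighborhood $\mathcal U$ of $(w^*,0)$ in this set that contains no other zero, and on which Lemmas 7 and 8 apply. By continuity, there are a smaller open neighborhood $\mathcal U'$ and $\gamma>0$ such that, for all data near $X^0$, the iteration maps $\mathcal U'$ into $\mathcal U$ and $\Gamma>\gamma$ on $\mathcal U\setminus\mathcal U'$. By descent, $\mathcal U'\cap\{\Gamma<\gamma\}$ is invariant.

Fix a small $\delta>0$ for which the first iterate lies in this invariant set. This property and the positivity of $\omega$ persist for all data near $X^\delta$. For such data, a limit point with $\epsilon>0$ would be stationary by Theorem 2(a). It would give $g'(\epsilon)=0$, a contradiction. Hence $\epsilon_t\to0$. ∎

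### G. Proof of Lemma 10

It suffices to show that every subsequence has a further subsequence along which $\Phi_n\to U$ after substitutions. The coefficients then converge as well, since they equal $Y(p_n)T(\Phi_n)^\dagger$.

We may assume $D-d\le d$. Otherwise, compose the normal coordinates with a generic linear map to $\mathbb R^d$. This preserves (A1), because a null direction imposes $d$ conditions and has $d-1$ parameters. Write $f_n=(\phi_n,\chi_n)$.

*Equations of bounded degree.* The image of a quadratic map $\mathbb R^d\to\mathbb R^{d+1}$ has empty interior. By Sard's theorem, so does the set of critical values of a quadratic map $\mathbb R^d\to\mathbb R^d$.

By quantifier elimination, these sets are described by signs of polynomials whose number and degrees are bounded in terms of $d$. Each set lies in the zero set of the product of its nonzero defining polynomials. So each is annihilated by a nonzero polynomial of degree at most some $k_1=k_1(d)$.

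Choose such polynomials of unit norm: $P_{0,n}$ for the critical values of $\phi_n$, and $P_{j,n}$ for the image of $(\phi_n,\chi_{n,j})$. Pass to a subsequence with nonzero limits $P_0$ and $P_j$. Factor
$$
P_j(u,y)=\big(y-\mathcal B_j^\circ(u,u)\big)^{a_j}\,\widetilde P_j(u,y),
$$
where $\widetilde P_j(u,\mathcal B_j^\circ(u,u))$ is not identically zero. The polynomial
$$
P_0(u)\prod_j\widetilde P_j\big(u,\mathcal B_j^\circ(u,u)\big)
$$
is nonzero, of degree at most $K=\max\{4,(2d+1)k_1\}$. It is therefore nonzero at some $u_i$.

For large $n$, the point $\phi_n(\tau_{i,n})$ is then not a critical value. After a substitution, we may assume $\tau_{i,n}=u_i$ and $D\phi_n(u_i)=I$.

*Limits of lines.* Fix $v\in\mathbb R^d$. Suppose that, for some scalars $\lambda_n$, the curves $s\mapsto f_n(u_i+s\lambda_nv)$ converge along a subsequence to $\gamma=(\gamma_1,\gamma_2)$.

Each $P_j$ vanishes along the corresponding coordinates of $\gamma$, while $\widetilde P_j$ is nonzero at $s=0$. Hence $\gamma_2=\mathcal B^\circ(\gamma_1,\gamma_1)$. The coefficient of $s^4$ and (A1) force $\gamma_1$ to be affine. Thus
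$$
\gamma(s)=f^\circ\big(u_i+s\gamma_1'(0)\big). \tag{14}
$$

Suppose the curves with $\lambda_n=1$ had unbounded coefficients. Along a subsequence, we could choose $\lambda_n\to0$ so that the norms of the linear and quadratic coefficients sum to one. A limit would be nonconstant and have $\gamma_1'(0)=0$, contradicting (14).

So these curves are bounded, and by (14) they converge to $f^\circ(u_i+sv)$. Since $v$ was arbitrary, $f_n\to f^\circ$. By (A1), all latent points $\tau_{l,n}$ are then bounded. Injectivity of $f^\circ$ gives $\tau_{l,n}\to u_l$.

*The case $K=4$.* Here $\mathbf 1$ and the rows of $Y^\circ$ span the $r$-dimensional row space of $T(U)$. Hence the row spaces of $T(\Phi_n)$ converge to that space.

Let $w$ be a limit of rows of $\mathcal W(\Phi_n)$. Then $w=q(U)$ and $w^2=\tilde q(U)$ for polynomials $q,\tilde q$ of degree at most two. Since $U$ is 4-determining, $q^2=\tilde q$, so $q$ is affine. Every limit of $\mathcal W(\Phi_n)$ is therefore an invertible affine image of $U$, as required. ∎
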